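# Benign Overfitting under Arbitrary Input Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Xia proved that the effective-rank certificate for benign minimum-norm regression passes from two input blocks to every joint covariance with those marginals. We replace this sufficient condition by a necessary and sufficient one, valid for arbitrary marginal spectra and any number of blocks. An explicit function $W$ of the marginal spectra determines the largest variance index among all fusions to within a factor of two. A second function determines the smallest. The index is subadditive under fusion with constant one, and closure of the certificate can fail however slowly the number of blocks diverges. We then remove joint Gaussianity. Under arbitrary dependence between the blocks, the same $W$ governs the worst truncated prediction risk. For the squared loss, closure extends to all couplings when the spectral tails carry a constant fraction of the variance. If this fraction tends to zero, however slowly, two certified Gaussian inputs can have a coupling with diverging risk.

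## 1 Introduction

A minimum-norm interpolator can fit noisy responses and still predict well. It does so when the input covariance has a few strong directions that carry the signal and many weak ones that absorb the noise. Bartlett et al. (2020) express this through three effective-rank conditions.

When the input is assembled from several sources, one may know each source well and know little about their dependence. Liu and Xia (2026) initiated the study of benign overfitting in this situation. Their main regression theorem states that if two marginal covariances satisfy the three conditions, then so does every joint covariance with those marginals. For jointly Gaussian inputs, this yields benign overfitting after fusion.

That theorem has three limitations. Each block must be certified on its own. The argument iterates only to a fixed number of blocks. Its statistical consequence also requires joint Gaussianity, which is itself a strong assumption on the unknown dependence. We therefore ask: *exactly which collections of sources overfit benignly under every dependence between them?*

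The answer is given by one number. Compute the fraction of a degree of freedom that each eigendirection would receive if the sources were independent. Add these fractions over the $j$th eigendirections of all sources, and call the sum $\mu_j$. Fitting noise is harmless under every dependence precisely when $W=n^{-1}\sum_j\min(\mu_j,\mu_j^2)$ tends to zero. Here harmless refers to the squared loss for jointly Gaussian inputs, and to convergence of the prediction in probability in general.

### 1.1 Related Work

**Benign overfitting for one covariance.** The bounds of Bartlett et al. (2020) were sharpened by Tsigler and Bartlett (2023) and by Lecué and Shang (2022), who give necessary and sufficient conditions for a given Gaussian design and signal. Our index $v$ is a piecewise-linear variant of the degrees-of-freedom quantity in ridge risk formulas (Cheng and Montanari, 2024). Zhou et al. (2023) relate that quantity to effective ranks, and Laitinen Imanov et al. (2026) study stability of the variance under changes of the spectrum. Our single-covariance lemmas are variants of known facts, included for completeness.

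**Fusion of dependent inputs.** The closest result is Theorem 3, with Corollary 4, of Liu and Xia (2026). Their appendix also shows that a sum of two positive semidefinite matrices is certified exactly when their direct sum is. This is a qualitative two-block precursor of (4) below. Writing a block matrix as a sum of rotated copies of its diagonal blocks is a standard device (Bourin and Lee, 2011).

**Non-Gaussian designs.** Existing extensions constrain the joint law, for example through independent coordinates (Lecué and Shang, 2022), sub-Gaussianity (Barzilai and Shamir, 2026), or independent groups of coordinates (Lahiry and Sur, 2024). Han and Shen (2022) show that Gaussian universality of ridge risk can fail. We constrain only the marginals. Our leave-one-out argument follows an idea used for truncated least squares by Mourtada et al. (2021), and our bound on a single block's Gram matrix follows the method of Koltchinskii and Mendelson (2015).

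### 1.2 Overview of Results

**A complete fusion law.** The largest variance index among all fusions lies between $W/2$ and $2W$ (Theorem 2). This leads to our main result, a necessary and sufficient condition for all fusions to be benign (Theorem 3). We also determine when at least one fusion is certified (Theorem 5).

**The number of blocks.** The fused index is at most the sum of the marginal indices. With $m$ blocks, cross-covariances change it by a factor of at most $m$. Both bounds are optimal (Theorem 4). When $m$ diverges, independent and identical copies of a certified input can both be benign while an intermediate dependence is harmful (Proposition 6).

**Arbitrary dependence.** The worst truncated risk from fitting noise is of order $W$, up to an additive $e^{-n}$ (Theorem 7). Theorem 8 returns to the squared loss, and Theorem 9 shows that its trace condition cannot be relaxed by any diverging factor.

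### 1.3 Organization

Section 2 sets up the model. Section 3 develops the fusion law, Section 4 treats non-Gaussian dependence, and Section 5 concludes. Appendices A and B contain the proofs.

## 2 Preliminaries

### 2.1 Notation

All objects may depend on the sample size $n$, and limits are taken as $n\to\infty$. We write $a\wedge b=\min(a,b)$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive constants, universal unless subscripted. Eigenvalues $\lambda_j(\Sigma)$ are nonincreasing and padded with zeros. For $f(0)=0$, we write $\operatorname{tr}f(\Sigma)=\sum_jf(\lambda_j)$.

For $\Sigma\succeq0$ and fixed $b>0$, put
$$S_k=\sum_{j>k}\lambda_j,\qquad r_k=\frac{S_k}{\lambda_{k+1}},\qquad R_k=\frac{S_k^2}{\sum_{j>k}\lambda_j^2},$$
$$k_b=\min\{k:\lambda_{k+1}>0,\ r_k\ge bn\},\qquad V_b=\frac{k_b}{n}+\frac n{R_{k_b}},$$
with $V_b=\infty$ if there is no such $k$. A covariance sequence is **certified** if $r_0/n\to0$ and $V_b\to0$. This is the class $\mathsf B^{\rm FS}$ of Liu and Xia (2026).

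### 2.2 Fusions and couplings

Let $\Sigma_1,\dots,\Sigma_m$ be finite-dimensional covariance matrices, where $m=m_n$ is unrestricted. Put $\lambda_{ij}=\lambda_j(\Sigma_i)$ and $\Sigma_\oplus=\Sigma_1\oplus\dots\oplus\Sigma_m$. A **fusion** is a positive semidefinite matrix with diagonal blocks $\Sigma_1,\dots,\Sigma_m$. The set of fusions is $\mathcal F$. We assume $\operatorname{rank}\Sigma_\oplus>n$, since otherwise no fusion is overparameterized.

For $M\ge3$, an **$M$-coupling** is a random vector $X=(X_1,\dots,X_m)$ such that, in an eigenbasis of $\Sigma_i$,
$$X_{ij}=\sqrt{\lambda_{ij}}\,Z_{ij}.$$
For each fixed $i$, the $Z_{ij}$ are independent, with mean zero, variance one and fourth moment at most $M$. Nothing is assumed about dependence between different blocks. In particular, every joint law with marginals $N(0,\Sigma_i)$ is a $3$-coupling. The covariance $\Sigma$ of a coupling is a fusion.

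### 2.3 The task and the interpolator

A task is $Y=w^\top X+\varepsilon$, with $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le\tau^2$. It has **bounded scale** if $\|w\|^2\|\Sigma\|=O(1)$ and $\tau=O(1)$, as in Liu and Xia (2026). From $n$ independent samples we form $\widehat w=\mathbf X^\dagger\mathbf y$. Its excess risk is $\mathcal E=\|\widehat w-w\|_\Sigma^2$.

Suppose that $\widehat w$ interpolates with probability tending to one. The task is **benign** if $\mathcal E\to0$ in probability. It is **weakly benign** if $\langle\widehat w-w,X\rangle\to0$ in probability for a fresh input $X$.

## 3 The Fusion Law for Any Number of Blocks

### 3.1 A threshold-free variance index

If $\operatorname{rank}\Sigma>n$, let $\kappa(\Sigma)>0$ be the unique solution of the first equation below, and define $v(\Sigma)$ by the second:
$$\sum_j\Big(1\wedge\frac{\lambda_j}{\kappa(\Sigma)}\Big)=n,\qquad v(\Sigma)=\frac1n\sum_j\Big(1\wedge\frac{\lambda_j}{\kappa(\Sigma)}\Big)^2 .$$
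Put $k(\Sigma)=\#\{j:\lambda_j\ge\kappa(\Sigma)\}$, which is less than $n$. If $\operatorname{rank}\Sigma\le n$, set $\kappa(\Sigma)=0$ and $v(\Sigma)=1$.

**Lemma 1 (Index and certificate).** We have $v\le2V_b$, and $V_b\le C_bv$ whenever $v\le c_b$. Hence a sequence is certified if and only if $v\to0$ and $r_0/n\to0$. If $\operatorname{rank}\Sigma>n$, then also
$$\frac{\kappa(\Sigma)}{\|\Sigma\|}\le\frac{r_0(\Sigma)}n\le v(\Sigma)+\frac{\kappa(\Sigma)}{\|\Sigma\|}.\tag{1}$$

See Appendix A.1 for the proof.

### 3.2 The worst fusion and the exact closure criterion

From now on, $\kappa$ without an argument means $\kappa(\Sigma_\oplus)$. Define
$$p_{ij}=1\wedge\frac{\lambda_{ij}}\kappa,\qquad \mu_j=\sum_{i=1}^mp_{ij},\qquad W=\frac1n\sum_j\big(\mu_j\wedge\mu_j^2\big).\tag{2}$$
The $\mu_j$ are nonincreasing and sum to $n$, so $0<W\le1$.

**Theorem 2 (Worst fusion).** For all $n$, $m$ and $\Sigma_1,\dots,\Sigma_m$,
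$$\tfrac12W\le\sup_{\Sigma\in\mathcal F}v(\Sigma)\le2W.$$
Moreover, some fusion of rank greater than $n$ has $v(\Sigma)\ge W/3$.

*Remark.* The fusion giving the lower bound merges the $j$th eigendirections of the blocks into groups, each just large enough to consume about one degree of freedom. See Appendix A.2.

**Theorem 3 (Complete fusion law).** For any sequence of marginals and any $m=m_n$, the following are equivalent.

1. $W\to0$ and $r_0(\Sigma_\oplus)=o(n)$.
2. Every sequence of fusions is certified.
3. For every sequence of fusions of rank greater than $n$, with $X\sim N(0,\Sigma)$, every task of bounded scale is benign.
4. For every fixed $M$ and every sequence of $M$-couplings, every task of bounded scale is weakly benign.

*Remark.* Condition 1 involves only the marginal spectra, and it does not require any marginal to be certified. The proof uses Section 4 and is completed in Appendix B.5.

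### 3.3 Subadditivity and the effect of cross-covariance

**Theorem 4 (Optimal fusion inequalities).** Every fusion $\Sigma$ satisfies
$$v(\Sigma)\le\sum_{i=1}^mv(\Sigma_i),\tag{3}$$
$$\frac1m\,v(\Sigma_\oplus)\le v(\Sigma)\le m\,v(\Sigma_\oplus).\tag{4}$$
For each $m$, none of the three constants can be improved.

*Remark.* Theorems 2 and 4 give $W\le2\sum_iv(\Sigma_i)$, and clearly $r_0(\Sigma_\oplus)\le\sum_ir_0(\Sigma_i)$. All four statements of Theorem 3 therefore hold if
$$\sum_{i=1}^m\Big(v(\Sigma_i)+\frac{r_0(\Sigma_i)}n\Big)\to0 .$$
For $m=2$, the implication from this condition to statement 2 is the closure theorem of Liu and Xia. See Appendix A.3 for the proof of Theorem 4.

### 3.4 The best fusion

For an integer $0\le k<n$ and a level $\theta\ge0$, let $t_{ij}=\theta\wedge\lambda_{ij}$ for $j\le k$ and $t_{ij}=\lambda_{ij}$ for $j>k$. Taking the infimum over pairs with $t\not\equiv0$, define
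$$\underline W=1\wedge\inf_{k,\theta}\frac1n\left[k+(n-k)^2\frac{\sum_{i,j}t_{ij}^2}{\big(\sum_{i,j}t_{ij}\big)^2}\right].$$

**Theorem 5 (Best fusion).** We have $\underline W\le\inf_{\Sigma\in\mathcal F}v(\Sigma)\le2\underline W$. Some sequence of fusions is certified if and only if $\underline W\to0$ and $\operatorname{tr}\Sigma_\oplus=o\big(n\sum_i\|\Sigma_i\|\big)$.

*Remark.* Theorems 3 and 5 together decide, from the marginal spectra, whether the certificate holds for all fusions, for none, or for some only. See Appendix A.4.

### 3.5 Case study I: a slowly growing number of blocks

Let $m\to\infty$ with $m=o(n)$, and put $q=\lceil n/\sqrt m\rceil$. Give every block one eigenvalue $1$, then $q$ eigenvalues $n^{-2}$, then $n^2$ eigenvalues $n^{-6}$.

**Proposition 6 (Failure of closure).** The common marginal, the independent fusion and the fusion $X_1=\dots=X_m$ are all certified. Nevertheless $W\to1$.

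*Remark.* By Theorem 7(b), some jointly Gaussian fusion then has nonvanishing risk on pure noise. Checking the two extreme dependences is thus not enough. See Appendix A.5.

## 4 Fusion without Joint Gaussianity

### 4.1 Matching bounds for the truncated risk

For a coupling with covariance $\Sigma$, define
$$\beta(w)=\min_u\big\{\|w-u\|_\Sigma^2+\kappa\|u\|^2\big\}=\kappa\,w^\top\Sigma(\Sigma+\kappa I)^{-1}w\le\kappa\|w\|^2 .$$

**Theorem 7 (Arbitrary couplings).**

(a) For every $M$-coupling, every task and every $\rho>0$,
$$\mathbb E\big[\rho^2\wedge\langle\widehat w-w,X\rangle^2\big]\le C_M(\rho^2+\tau^2)(W+e^{-n})+512\,\beta(w).\tag{5}$$
If $W\le c_M$, then $\widehat w$ interpolates with probability at least $1-e^{-n}$.

(b) There is a fusion $\Sigma$ of rank greater than $n$ with the following property. For $X\sim N(0,\Sigma)$, independent $N(0,1)$ noise and every $w$,
$$\mathbb P(\mathcal E\ge cW)\ge c,\qquad \mathbb E\big[1\wedge\langle\widehat w-w,X\rangle^2\big]\ge cW.$$

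*Remark.* The constants do not depend on $m$ or on the dimensions. Up to a constant factor and the term $e^{-n}$, the worst coupling for truncated noise risk can be taken jointly Gaussian. See Appendices B.1–B.3.

### 4.2 Returning to the squared loss

**Theorem 8 (Squared loss).** Consider $M$-couplings with $M$ fixed, $W\to0$ and $\tau=O(1)$.

(a) Suppose that $\mathbb E\langle u,X\rangle^4\le M'\|u\|_\Sigma^4$ for all $u$, with $M'$ fixed. Then $\beta(w)\to0$ implies that the task is benign. The converse holds if $\|w\|_\Sigma=O(1)$.

(b) With no assumption on the dependence, the task is benign if $\beta(w)\to0$, $\|w\|^2\sum_i\|\Sigma_i\|=O(1)$ and
$$\operatorname{tr}\Sigma_\oplus=O(n\kappa).\tag{6}$$

*Remark.* When $W\to0$, the eigenvalues of $\Sigma_\oplus$ below $\kappa$ sum to $(1-o(1))n\kappa$. So (6) says that they carry a constant fraction of the variance. For boundedly many certified blocks and a task of bounded scale, all other hypotheses of (b) hold automatically. See Appendix B.4.

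### 4.3 Case study II: Gaussian marginals with diverging risk

**Theorem 9 (Sharpness of the trace condition).** Let $\gamma_n\to\infty$ arbitrarily slowly. There are two certified Gaussian marginals with $\operatorname{tr}\Sigma_\oplus=O(\gamma_nn\kappa)$, and a coupling of them, such that $\mathcal E\to\infty$ in probability when $Y$ is independent $N(0,1)$ noise.

*Remark.* Both marginal tasks are benign here. By Theorem 3, the joint covariance is certified and the fused task is weakly benign. The risk comes from rare inputs on which two usually similar sources disagree. See Appendix B.6.

### 4.4 Scope

The results concern regression with a linear conditional mean, and they retain independence of the principal coordinates within each block. We do not claim that the factors of two in Theorems 2 and 5 are optimal. Theorem 9 shows that (6) is sharp as a bound on $\operatorname{tr}\Sigma_\oplus/(n\kappa)$. It does not show that (6) is necessary for each individual family of marginals.

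## 5 Conclusion

The marginal spectra determine exactly when benign overfitting survives every fusion, whatever the number of sources. The criterion is unchanged under non-Gaussian dependence if predictions are judged in probability. The squared loss is sensitive to rare disagreements between sources and needs an additional condition. An exact criterion for that loss under arbitrary dependence remains open.

## Appendix A. Proofs for the Covariance Results

We use the following standard facts (Bhatia, 1997).

- **Schur and Ky Fan.** The eigenvalues of a symmetric matrix majorize its diagonal, and $\sum_i\lambda(A_i)$ majorizes $\lambda(\sum_iA_i)$. If $x$ majorizes $y$ and $f$ is concave, then $\sum f(x_j)\le\sum f(y_j)$.
- **Interlacing.** If $H,T\succeq0$ and $\operatorname{rank}H\le k$, then $\lambda_{j+k}(H+T)\le\lambda_j(T)\le\lambda_j(H+T)$. If $A\succeq0$ and $\Pi$ is an orthogonal projection of corank $k$, then $\lambda_{j+k}(A)\le\lambda_j(\Pi A\Pi)\le\lambda_j(A)$.
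- **Hoffman–Wielandt.** For symmetric $A,B$ of equal size, $\sum_j(\lambda_j(A)-\lambda_j(B))^2\le\|A-B\|_F^2$.

Let $\Sigma\in\mathcal F$, let $P_i$ project onto block $i$, and put $A_i=\Sigma^{1/2}P_i\Sigma^{1/2}$. Then $\Sigma=\sum_iA_i$ and $\lambda_j(A_i)=\lambda_{ij}$. Hence, for concave $f$ with $f(0)=0$,
$$\sum_jf\Big(\sum_i\lambda_{ij}\Big)\le\operatorname{tr}f(\Sigma)\le\sum_{i,j}f(\lambda_{ij}).\tag{7}$$
The right inequality with $f(x)=1\wedge(x/\kappa)$ gives
$$\kappa(\Sigma)\le\kappa\quad\text{for all }\Sigma\in\mathcal F.\tag{8}$$

### A.1 Properties of the index

Let $g(x)=(1\wedge x)^2$ and $\chi(x)=2(1\wedge x)-g(x)$ for $x\ge0$. Both are nondecreasing. Also $\chi$ is concave and $\chi(x)\ge2x-x^2$. For any $\Sigma\succeq0$ and any positive $\theta\ge\kappa(\Sigma)$,
$$\operatorname{tr}g(\Sigma/\theta)\le nv(\Sigma)\le2n-\operatorname{tr}\chi(\Sigma/\theta).\tag{9}$$
Indeed, for rank greater than $n$ both are equalities at $\theta=\kappa(\Sigma)$, and monotonicity applies. For rank at most $n$, both traces are at most $n$.

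If instead $0<\theta\le\kappa(\Sigma)$ and $\Sigma=H+T$ with $H,T\succeq0$, interlacing gives
$$nv(\Sigma)\le\operatorname{tr}g(\Sigma/\theta)\le\operatorname{rank}H+\|T/\theta\|_F^2.\tag{10}$$

**Lemma 10.** If $\Sigma=H+T$ with $H,T\succeq0$, $T\ne0$ and $\operatorname{rank}H\le k<n$, then $nv(\Sigma)\le2k+(n-k)^2/R_0(T)$.

*Proof.* Put $\theta=\operatorname{tr}T/(n-k)$, so that $\|T/\theta\|_F^2=(n-k)^2/R_0(T)$. If $\theta\le\kappa(\Sigma)$, use (10). Otherwise use (9) together with
$$\operatorname{tr}\chi(\Sigma/\theta)\ge\operatorname{tr}\chi(T/\theta)\ge2(n-k)-\|T/\theta\|_F^2.\qquad\square$$

*Proof of Lemma 1.* If $k_b\ge n$, then $V_b\ge1\ge v$. Otherwise, splitting the spectrum at $k_b$ in Lemma 10 gives $v\le2V_b$.

Conversely, let $\delta=1\wedge(2b)^{-1}$ and suppose $v\le\delta/2$. Rescale so that $\kappa(\Sigma)=1$, and put $\ell=\#\{j:\lambda_j\ge\delta\}$. Then
$$\ell\le nv/\delta^2,\qquad \sum_{j\le\ell}(1\wedge\lambda_j)\le nv/\delta\le n/2.$$
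Thus $S_\ell\ge n/2$ and $r_\ell\ge bn$, so $k:=k_b\le\ell$. Since $\lambda_{k+1}\le S_k/(bn)$, we have $\sum_{j>k}\lambda_j^2\le\ell S_k^2/(bn)^2+nv$. Therefore
$$V_b\le(1+b^{-2})\ell/n+4v\le C_bv.$$

Finally, (1) follows from $n\kappa(\Sigma)\le\operatorname{tr}\Sigma\le k(\Sigma)\|\Sigma\|+n\kappa(\Sigma)$ and $k(\Sigma)\le nv$. $\square$

### A.2 The worst fusion

*Proof of Theorem 2.* **Upper bound.** Apply (9) with $\theta=\kappa$, as (8) permits, and then the left inequality in (7). Since $\sum_i\lambda_{ij}/\kappa\ge\mu_j$ and $\sum_j\mu_j=n$,
$$nv(\Sigma)\le\sum_j\big(2\mu_j-\chi(\mu_j)\big).\tag{11}$$
The summand is $\mu_j^2$ when $\mu_j\le1$ and $2\mu_j-1$ otherwise. Hence $v(\Sigma)\le2W$.

**Lower bound.** For each $j$ we partition the blocks into groups. The weight of a group $I$ is $s_{jI}=\sum_{i\in I}p_{ij}$. If $\mu_j<1$, use a single group. If $\mu_j\ge1$, scan the blocks and close a group as soon as its weight reaches $1/2$. Add any remainder to the last group. All weights then lie in $[1/2,2]$, where $g(s)\ge s/2$. In both cases,
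$$\sum_Ig(s_{jI})\ge\tfrac12(\mu_j\wedge\mu_j^2).$$

Take independent standard Gaussians $G_{jI}$ and set $X_{ij}=\sqrt{\lambda_{ij}}\,G_{jI}$ for $i\in I$. The covariance $\Sigma$ of $X$ is a fusion. Its nonzero eigenvalues are the nonzero numbers $\sum_{i\in I}\lambda_{ij}$, and each is at least $\kappa s_{jI}$. By (8) and (9),
$$nv(\Sigma)\ge\operatorname{tr}g(\Sigma/\kappa)\ge nW/2.$$

For $0<\eta<1$, the matrix $\Sigma_\eta=(1-\eta)\Sigma+\eta\Sigma_\oplus$ is a fusion of rank greater than $n$. By continuity, $nv(\Sigma_\eta)\ge\operatorname{tr}g(\Sigma_\eta/\kappa)\ge nW/3$ for small $\eta$. $\square$

### A.3 The fusion inequalities

*Proof of Theorem 4.* **Subadditivity.** We may assume that every block has rank greater than $n$, since otherwise the right side of (3) is at least one. Put $\kappa_i=\kappa(\Sigma_i)$, $k_i=k(\Sigma_i)$, $\theta=\sum_i\kappa_i$ and $\alpha_i=\kappa_i/\theta$. By (7) and concavity,
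$$\operatorname{tr}(1\wedge\Sigma/\theta)\ge\sum_j\Big(1\wedge\sum_i\alpha_i\frac{\lambda_{ij}}{\kappa_i}\Big)\ge\sum_i\alpha_i\sum_j\Big(1\wedge\frac{\lambda_{ij}}{\kappa_i}\Big)=n .$$
Hence $\theta\le\kappa(\Sigma)$. Split $A_i=H_i+T_i$ after its top $k_i$ eigenvalues. By (10) and convexity of $\|\cdot\|_F^2$,
$$nv(\Sigma)\le\sum_ik_i+\sum_i\alpha_i\|T_i/\kappa_i\|_F^2\le\sum_i\big(k_i+\|T_i/\kappa_i\|_F^2\big)=n\sum_iv(\Sigma_i).$$

**Comparison with the independent fusion.** Each summand in (11) is at most $\mu_j^2\le m\sum_ip_{ij}^2$. This gives the upper bound in (4).

For the lower bound, we may assume $\operatorname{rank}\Sigma>n$. Let $k=k(\Sigma)$, let $\Pi$ project off the top $k$ eigenvectors of $\Sigma$, and put $s_{ij}=\lambda_j(\Pi A_i\Pi)$. Then
$$\lambda_{i,j+k}\le s_{ij}\le\lambda_{ij},\qquad\sum_{i,j}s_{ij}=(n-k)\kappa(\Sigma),\qquad\sum_{i,j}s_{ij}^2\le(nv(\Sigma)-k)\,\kappa(\Sigma)^2.\tag{12}$$
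The last inequality is $\sum_i\|\Pi A_i\Pi\|_F^2\le\|\Pi\Sigma\Pi\|_F^2$. It holds because a product of two positive semidefinite matrices has nonnegative trace. Using (8),
$$nv(\Sigma_\oplus)\le mk+\kappa^{-2}\sum_{i,j}\lambda_{i,j+k}^2\le mk+nv(\Sigma)-k\le mn\,v(\Sigma).$$

**Optimality.** Take $n>m$ and $\Sigma_i=1\oplus d^{-2}I_d$, and let $d\to\infty$. The marginal and the fusion $X_1=\dots=X_m$ have index tending to $1/n$, while $v(\Sigma_\oplus)\to m/n$. So (3) and the lower bound in (4) are optimal. For $\Sigma_i=I_d$ with $d>n$, identical copies have index $n/d$ and independent copies have index $n/(md)$. $\square$

### A.4 The best fusion

*Proof of Theorem 5.* **Lower bound.** We may assume $\operatorname{rank}\Sigma>n$ and use (12). Let $s^\theta_{ij}$ be the point of $[\lambda_{i,j+k},\lambda_{ij}]$ nearest to $\theta$. By continuity, some $\theta\ge0$ satisfies $\sum s^\theta_{ij}=\sum s_{ij}$. Summing $(s^\theta_{ij}-\theta)^2\le(s_{ij}-\theta)^2$ over the pairs with $\lambda_{ij}>0$ gives $\sum(s_{ij}^\theta)^2\le\sum s_{ij}^2$.

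For each $i$, the sequences $(s^\theta_{ij})_j$ and $(t_{ij})_j$ have equally many entries above any level $x\ge0$. This number is $\#\{j:\lambda_{ij}>x\}$ if $x<\theta$, and $\#\{j>k:\lambda_{ij}>x\}$ otherwise. The two sequences therefore have the same sum and the same sum of squares. By (12), the bracket defining $\underline W$ is at most $nv(\Sigma)$.

**Upper bound.** Given $(k,\theta)$, take independent standard Gaussians and put
$$X_{ij}=\sqrt{\lambda_{ij}-t_{ij}}\;G_j+\sqrt{t_{ij}}\;G_{ij}.$$
The covariance is a fusion of the form $H+\operatorname{diag}(t_{ij})$, with $H\succeq0$ of rank at most $k$. Lemma 10 and $v\le1$ give $\inf v\le2\underline W$.

**The certificate.** Every fusion has trace $\operatorname{tr}\Sigma_\oplus$ and norm at most $\sum_i\|\Sigma_i\|$. Both conditions are therefore necessary.

Conversely, choose $(k,\theta)$ so that the bracket is $o(n)$, and repeat the construction with every $t_{i1}$ halved. Then $\operatorname{rank}H\le\max(k,1)$, and $R_0(\operatorname{diag}t)$ decreases by a factor of at most four. Lemma 10 still gives $v\to0$. The factor $G_1$ now ensures $\|\Sigma\|\ge\frac12\sum_i\|\Sigma_i\|$, so $r_0(\Sigma)=o(n)$. $\square$

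### A.5 Case study I

*Proof of Proposition 6.* The marginal has $r_0\le3$. Lemma 10 with $k=q+1$ gives $v\le2(q+1)/n+1/n\to0$. Identical copies only rescale its nonzero spectrum.

For the independent fusion, $r_0\le3m=o(n)$. Removing the $m$ unit eigenvalues leaves a matrix $T$ with $R_0(T)\ge r_0(T)\ge mq$. Hence $v(\Sigma_\oplus)\le2m/n+m^{-1/2}\to0$.

For large $n$,
$$\kappa=\frac{m(qn^{-2}+n^{-4})}{n-m}\sim\sqrt m\,n^{-2},$$
because this value lies in $(n^{-2},1)$ and solves the defining equation. Thus $\mu_j\ge1$ for $j\le q+1$, and the remaining $\mu_j$ sum to $mn^{-4}/\kappa\to0$. So $W\to1$. $\square$

## Appendix B. Proofs for the Risk Results

We use three standard tools (Boucheron et al., 2013; Vershynin, 2018).

- **Symmetrization, contraction and bounded differences.** Let $z_j\in\mathbb R^N$ be independent, let $\omega_j\ge0$, and let $\phi:\mathbb R\to[0,B]$ be $\ell$-Lipschitz. Put
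$$D=\sup_{\|u\|=1}\sum_j\omega_j\big[\mathbb E\phi(\langle u,z_j\rangle)-\phi(\langle u,z_j\rangle)\big].$$
Then $\mathbb ED\le2\ell\big(\sum_j\omega_j^2\,\mathbb E\|z_j\|^2\big)^{1/2}$ and $\mathbb P(D>\mathbb ED+x)\le\exp\big(-2x^2/(B^2\sum_j\omega_j^2)\big)$.
- **Paley–Zygmund.** For $\xi\ge0$, $\mathbb P(\xi\ge\mathbb E\xi/2)\ge(\mathbb E\xi)^2/(4\mathbb E\xi^2)$.
- **Gaussian matrices.** An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$.

Put $N=n+1$ and treat the test point as sample $N$. Let $\bar{\mathbf X}$ be the matrix of all $N$ inputs, and let $z_{ij}\in\mathbb R^N$ collect the samples of $Z_{ij}$. Write
$$K=\bar{\mathbf X}\bar{\mathbf X}^\top=\sum_iK_i,\qquad K_i=\sum_j\lambda_{ij}z_{ij}z_{ij}^\top,\qquad \Omega=\{K\succeq\tfrac18n\kappa I\}.$$
On $\Omega$, put $Q=n\kappa K^{-1}$, so that $\|Q\|\le8$.

### B.1 The Gram matrix under arbitrary dependence

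**Lemma 11.** If $W\le c_M$, then every $M$-coupling satisfies
$$\mathbb P(\Omega)\ge1-e^{-n},\qquad\mathbb E\big[\|Q-I\|_F^2\mathbf 1_\Omega\big]\le C_MN(W+e^{-n}).$$

*Proof.* Let $J=\#\{j:\mu_j\ge1\}$. Then $nW=\sum_{j\le J}\mu_j+\sum_{j>J}\mu_j^2$, and $p_{ij}=\lambda_{ij}/\kappa$ for $j>J$.

**Step 1: one block.** Put $L=\lceil400M^2N\rceil$ and $s_i=\sum_j(\lambda_{ij}\wedge\lambda_{iL})$. We claim that
$$\mathbb P(K_i\succeq\tfrac12s_iI)\ge1-e^{-2N}.$$
Assume $s_i>0$ and set $\omega_j=(\lambda_{ij}\wedge\lambda_{iL})/s_i$. Since $s_i\ge L\lambda_{iL}$, we have $\sum\omega_j=1$ and $\sum\omega_j^2\le1/L$.

The function $\phi(x)=M\wedge x^2$ is $2\sqrt M$-Lipschitz and satisfies $\phi(x)\ge x^2-x^4/(4M)$. For a unit vector $u$, independence of the samples and $M\ge3$ give $\mathbb E\langle u,z_{ij}\rangle^4\le M$. Hence $\mathbb E\phi(\langle u,z_{ij}\rangle)\ge3/4$.

For fixed $i$, the vectors $z_{ij}$ are independent. With probability at least $1-e^{-2N}$, the first tool gives
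$$D\le(4\sqrt M+M)\sqrt{N/L}\le1/4.$$
On that event, $u^\top K_iu\ge s_i\sum_j\omega_j\phi(\langle u,z_{ij}\rangle)\ge s_i/2$ for all unit $u$.

**Step 2: all blocks.** By Markov's inequality, with probability at least $1-2e^{-2N}\ge1-e^{-n}$, the blocks for which Step 1 fails carry at most half of $\sum_is_i$. This uses no independence between blocks. On that event, $K\succeq\frac14\sum_is_iI$. Moreover,
$$\sum_is_i\ge\kappa\sum_{j>L}\mu_j\ge\kappa\big(n-nW-\sqrt{LnW}\big)\ge n\kappa/2$$
if $c_M$ is small enough. This proves the first assertion.

**Step 3: the leading directions.** Write $K/(n\kappa)=H+T$, where $H$ contains the terms with $j\le J$. Apply Schur's theorem to the Gram matrix of the vectors $(\lambda_{ij}/(n\kappa))^{1/2}z_{ij}$, $j\le J$, which has the same nonzero eigenvalues as $H$. With Jensen's inequality, this gives
$$\mathbb E\operatorname{tr}(1\wedge H)\le\sum_i\sum_{j\le J}\mathbb E\Big[1\wedge\frac{\lambda_{ij}\|z_{ij}\|^2}{n\kappa}\Big]\le\frac Nn\sum_{j\le J}\mu_j\le NW.$$

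**Step 4: the remaining directions.** Let $\Sigma'$ be the covariance of $(X_{ij})_{i\le m,\,j>J}$. It is a fusion of the marginal tails. By (7) with $f(x)=-x^2$, we have $\|\Sigma'\|_F^2\le\kappa^2\sum_{j>J}\mu_j^2$. So for distinct samples $a,b$,
$$\mathbb ET_{ab}^2=\|\Sigma'\|_F^2/(n\kappa)^2\le W/n.$$

On the diagonal, $\mathbb ET_{aa}=n^{-1}\sum_{j>J}\mu_j\in[1-W,1]$. A finitely supported nonincreasing sequence $x_l\ge0$ is a nonnegative combination of indicators of initial segments. The triangle inequality therefore gives
$$\|x\|\le\sum_l(x_l-x_{l+1})\sqrt l\le\sum_lx_l/\sqrt l.$$
Combine this with independence within blocks and Minkowski's inequality across blocks:
$$\sqrt{\operatorname{Var}T_{aa}}\le\frac{\sqrt M}n\sum_i\Big(\sum_{j>J}p_{ij}^2\Big)^{1/2}\le\frac{\sqrt M}n\sum_{l\ge1}\frac{\mu_{J+l}}{\sqrt l}\le\frac{\sqrt M}n\Big(\sqrt{(1+n)nW}+ne^{-n/2}\Big).$$
The last step uses Cauchy–Schwarz for $l\le e^n$, and $\sum\mu_j=n$ for $l>e^n$. Altogether, $\mathbb E\|T-I\|_F^2\le CMN(W+e^{-n})$.

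**Step 5: inversion.** Let $\nu_a$ and $h_a$ be the ordered eigenvalues of $H+T$ and $H$. On $\Omega$ we have $\nu_a\ge1/8$, so
$$|\nu_a^{-1}-1|\le8(1\wedge|\nu_a-1|)\le8\big[(1\wedge h_a)+|\nu_a-1-h_a|\big].$$
Hoffman–Wielandt, applied to $H+T$ and $H+I$, now gives
$$\|Q-I\|_F^2\le128\big[\operatorname{tr}(1\wedge H)+\|T-I\|_F^2\big].$$
Steps 3 and 4 finish the proof. $\square$

### B.2 The upper bound

*Proof of Theorem 7(a).* If $W>c_M$, then (5) holds with any $C_M\ge1/c_M$. Assume $W\le c_M$. On $\Omega$ every principal submatrix of $K$ is invertible, so $\widehat w$ interpolates.

Put $f=\bar{\mathbf X}w$. Let $e_a$ be the prediction at sample $a$ of the estimator trained on the other $n$ samples, minus $f_a$. On $\Omega$, block inversion shows that this prediction equals $-\sum_{b\ne a}Q_{ab}y_b/Q_{aa}$. Thus
$$e_a=-\frac{(Qf)_a+\sum_{b\ne a}Q_{ab}\varepsilon_b}{Q_{aa}}.\tag{13}$$

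At most $4\|Q-I\|_F^2$ indices have $Q_{aa}<1/2$. We bound their truncated losses by $\rho^2$ and use (13) for the others. Given the inputs, the noises are independent and centered. Hence, on $\Omega$,
$$\sum_a\mathbb E[\rho^2\wedge e_a^2\mid\bar{\mathbf X}]\le4(\rho^2+\tau^2)\|Q-I\|_F^2+4\|Qf\|^2.$$

Since $\|Q\bar{\mathbf X}\|^2=\|QKQ\|\le8n\kappa$, every fixed $u$ satisfies
$$\|Qf\|^2\le128\|\bar{\mathbf X}(w-u)\|^2+16n\kappa\|u\|^2.$$
So $\mathbb E[\|Qf\|^2\mathbf 1_\Omega]\le128N\beta(w)$. By exchangeability, the left side of (5) equals $N^{-1}\sum_a\mathbb E[\rho^2\wedge e_a^2]$. Lemma 11 bounds the contribution of $\Omega$, and its complement contributes at most $\rho^2e^{-n}$. $\square$

### B.3 The lower bound

The next lemma is a version, valid for every $n$, of the variance lower bounds in Bartlett et al. (2020) and Liu and Xia (2026).

**Lemma 12.** Let $X\sim N(0,\Sigma)$ with $\operatorname{rank}\Sigma>n$, and let the noise be independent $N(0,1)$. Then $\mathbb P(\mathcal E\ge cv(\Sigma))\ge c$ for every $w$.

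*Proof.* Choose $\theta$ so that the numbers $q_j=1\wedge(\lambda_j/\theta)$ sum to $n/2$. We claim that $\sum q_j^2\ge nv/16$. This is clear if $\theta\le4\kappa(\Sigma)$. Otherwise the indices $j>k(\Sigma)$ contribute at most $n/4$ to $\sum q_j$. The first $k(\Sigma)<n$ indices then contribute at least $n/4$, and Cauchy–Schwarz gives $\sum q_j^2\ge n/16$.

Write the training Gram matrix as $G=\sum_l\lambda_lz_lz_l^\top$, with independent $z_l\sim N(0,I_n)$. Fix $j$. Let $u$ be the projection of $z_j$ onto the orthogonal complement of $\{z_l:l\ne j,\ \lambda_l\ge\theta\}$. This set has at most $n/2$ elements, so $\|u\|^2$ is chi-squared with at least $n/2$ degrees of freedom. Also $\sum_{\lambda_l<\theta}\lambda_l\le n\theta/2$, and the corresponding $z_l$ with $l\neq j$ are independent of $u$. Each of the following events therefore has probability at least $5/6$:
$$\|u\|^2\ge cn,\qquad\|z_j\|^2\le6n,\qquad\sum_{l\ne j}\lambda_l\langle u,z_l\rangle^2\le3n\theta\|u\|^2 .$$
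Call $j$ good if all three hold. For good $j$, Cauchy–Schwarz gives
$$\lambda_jz_j^\top G^{-1}z_j\ge\frac{\lambda_j\|u\|^4}{u^\top Gu}\ge\frac{\lambda_j\|u\|^2}{\lambda_j\|u\|^2+3n\theta}\ge cq_j,$$
and hence $\lambda_j^2\|G^{-1}z_j\|^2\ge cq_j^2/n$.

The $q_j^2$-weighted fraction of good indices has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. On that event,
$$\mathcal V:=\sum_j\lambda_j^2\|G^{-1}z_j\|^2\ge cv.$$

Given the design, $\mathcal E=\|h+\zeta\|^2$, where $h$ is fixed and $\zeta$ is centered Gaussian with $\mathbb E\|\zeta\|^2=\mathcal V$ and $\mathbb E\|\zeta\|^4\le3\mathcal V^2$. By Paley–Zygmund and symmetry, with probability at least $1/24$ we have both $\|\zeta\|^2\ge\mathcal V/2$ and $\langle h,\zeta\rangle\ge0$. Then $\mathcal E\ge\mathcal V/2$. $\square$

Under the fourth-moment hypothesis of Theorem 8(a), Paley–Zygmund applied conditionally on the training data gives
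$$\mathbb E\big[1\wedge\langle\widehat w-w,X\rangle^2\big]\ge\frac1{4M'}\,\mathbb E\big[1\wedge(\mathcal E/2)\big].\tag{14}$$
Gaussian inputs satisfy the hypothesis with $M'=3$. Theorem 7(b) now follows from Lemma 12, (14) and the last assertion of Theorem 2. $\square$

### B.4 The squared loss

*Proof of Theorem 8.* Interpolation holds with probability tending to one by Theorem 7(a). Write $\widehat w=\widehat w^{\,s}+\widehat w^{\,\varepsilon}$, where $\widehat w^{\,s}=\mathbf X^\dagger\mathbf Xw$ and $\widehat w^{\,\varepsilon}=\mathbf X^\dagger\boldsymbol\varepsilon$.

**Part (a).** Sufficiency follows from (5) and (14). Applied with $w=0$, it also shows that $\|\widehat w^{\,\varepsilon}\|_\Sigma\to0$ in probability.

Now suppose that the task is benign and $\|w\|_\Sigma=O(1)$. Then $\|\widehat w^{\,s}-w\|_\Sigma\to0$ in probability. By (13) without noise and $Q_{NN}\le8$, the variable $\xi=(Qf)_N\mathbf 1_\Omega$ tends to zero in probability. Exchangeability gives $\mathbb E\xi^2\le64\|w\|_\Sigma^2$, so $\xi\to0$ in $L^{4/3}$. Since $f_N$ is bounded in $L^4$,
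$$N^{-1}\mathbb E[f^\top Qf\,\mathbf 1_\Omega]=\mathbb E[f_N\xi]\to0.$$
On $\Omega$, the minimum-norm interpolant of all $N$ values $f_a$ also fits the first $n$ of them. Thus $\kappa\|\widehat w^{\,s}\|^2\le\kappa f^\top K^{-1}f=f^\top Qf/n$, which tends to zero in probability. The deterministic number $\beta(w)$ is at most $\|\widehat w^{\,s}-w\|_\Sigma^2+\kappa\|\widehat w^{\,s}\|^2$, so it tends to zero.

**Part (b), signal.** Put $\delta=\widehat w^{\,s}-w$, with blocks $\delta_i$. Then $\|\delta\|\le\|w\|$. Given the training data,
$$\|\langle\delta,X\rangle\|_{L^4}\le M^{1/4}\sum_i\|\delta_i\|\,\|\Sigma_i\|^{1/2}\le M^{1/4}\|w\|\Big(\sum_i\|\Sigma_i\|\Big)^{1/2}=O(1).$$
By (5) with $\tau=0$, $\langle\delta,X\rangle\to0$ in probability. Uniform integrability gives $\mathbb E\|\delta\|_\Sigma^2\to0$.

**Part (b), noise.** Let $\Omega'=\{\mathbf X\mathbf X^\top\succeq\frac18n\kappa I\}$. This event contains $\Omega$ and depends only on the training inputs. With $\sigma^2=\|(\mathbf X^\dagger)^\top X\|^2$,
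$$\mathbb E\big[\|\widehat w^{\,\varepsilon}\|_\Sigma^2\mathbf 1_{\Omega'}\big]\le\tau^2\,\mathbb E[\sigma^2\mathbf 1_{\Omega'}].$$
On $\Omega$ we have $\sigma^2=\sum_{b<N}Q_{Nb}^2/Q_{NN}^2$. By Lemma 11 and exchangeability, $\sigma^2\to0$ in probability. Also $\sigma^2\mathbf 1_{\Omega'}\le8\|X\|^2/(n\kappa)$. The $L^2$ norm of this bound is at most $8\sqrt M\operatorname{tr}\Sigma_\oplus/(n\kappa)$, which is $O(1)$ by (6). Uniform integrability gives $\mathbb E[\sigma^2\mathbf 1_{\Omega'}]\to0$. Since $\mathbb P(\Omega')\to1$, the task is benign. $\square$

### B.5 The complete fusion law

*Proof of Theorem 3.* **1 ⇔ 2.** Every fusion has the trace of $\Sigma_\oplus$ and at least its norm. So $\Sigma_\oplus$ maximizes $r_0$ over $\mathcal F$. Now apply Lemma 1 and Theorem 2.

**1 ⇒ 4.** For a task of bounded scale, (1) gives
$$\beta(w)\le\kappa\|w\|^2=O(\kappa/\|\Sigma_\oplus\|)=O(r_0(\Sigma_\oplus)/n)\to0.$$
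Apply Theorem 7(a).

**4 ⇒ 3.** This follows from (14).

**3 ⇒ 1.** Theorem 7(b) with $w=0$ forces $W\to0$. Next take $X\sim N(0,\Sigma_\oplus)$, and let $w$ be a leading eigenvector with $\|w\|^2=1/\|\Sigma_\oplus\|$. This task has bounded scale. By the converse in Theorem 8(a), $\beta(w)=\kappa/(\kappa+\|\Sigma_\oplus\|)\to0$. Since $v(\Sigma_\oplus)\le2W\to0$, (1) gives $r_0(\Sigma_\oplus)=o(n)$. $\square$

### B.6 Case study II

*Proof of Theorem 9.* **The marginals.** Put $\gamma=\gamma_n\wedge\log n$, $k=\lfloor n/\sqrt\gamma\rfloor$, $s=k/\gamma$ and $d=n^2$. Take
$$\Sigma_1=\Sigma_2=I_k\oplus(s/d)I_d.$$
Each has $r_0=k+s=o(n)$ and, by Lemma 10, $v\le2k/n+1/n$. Both are therefore certified. For large $n$ we have $\kappa=2s/(n-2k)$, so $\operatorname{tr}\Sigma_\oplus/(n\kappa)\le\gamma+1$.

**The coupling.** Let $\eta=1$ with probability $k/(4n)$, and $\eta=s/n$ otherwise. Take standard Gaussian vectors $g,g'\in\mathbb R^k$ and $g_1,g_2\in\mathbb R^d$, independent of each other and of $\eta$. Put $U=\sqrt{2-\eta}\,g$ and $D=\sqrt\eta\,g'$, and set
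$$X_1=\Big(\frac{U+D}{\sqrt2},\ \sqrt{s/d}\,g_1\Big),\qquad X_2=\Big(\frac{U-D}{\sqrt2},\ \sqrt{s/d}\,g_2\Big).$$
Given $\eta$, each $X_i$ is $N(0,\Sigma_i)$. The same therefore holds unconditionally.

An orthogonal change of coordinates turns $X$ into $(U,D,\sqrt{s/d}\,g_1,\sqrt{s/d}\,g_2)$. The covariance of this vector is diagonal, and each coordinate of $D$ has variance at least $k/(4n)$. Let $\mathbf U,\mathbf D$ be the corresponding $n\times k$ design blocks. Let $G=\mathbf X\mathbf X^\top$, which is almost surely invertible. Then
$$\mathbb E[\mathcal E\mid\mathbf X]\ge\frac k{4n}\|G^{-1}\mathbf D\|_F^2.\tag{15}$$

**Directions missed by the rare samples.** Call a sample rare if $\eta=1$. With probability tending to one, there are at most $k/2$ rare samples. On this event, condition on all values of $\eta$, on $\mathbf U$, and on the rare rows of $\mathbf D$.

Choose a $k\times\lceil k/2\rceil$ matrix $O$ with orthonormal columns orthogonal to those rows, and put $\mathbf D_0=\mathbf DO$. The rare rows of $\mathbf D_0$ vanish, and its other entries are independent $N(0,s/n)$. Let $\Pi$ project onto the vectors in $\mathbb R^n$ that vanish on the rare samples and are orthogonal to the columns of $\mathbf U$. Its rank is at least $n-3k/2=n-o(n)$.

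By the law of large numbers and the Gaussian norm bound, the following hold with probability tending to one.

- $\|\mathbf D_0\|_F^2\le ks$ and $\|\Pi\mathbf D_0\|_F^2\ge ks/4$.
- The submatrix of non-rare rows of $\mathbf D$ has squared norm at most $4s$.
- The Gram matrix of the last $2d$ coordinates has norm at most $4s$.

The last two bounds give $\Pi G\Pi\preceq8s\Pi$. Cauchy–Schwarz gives $(x^\top\Pi x)^2\le(x^\top G^{-1}x)(x^\top\Pi G\Pi x)$ for every $x$. Hence $G^{-1}\succeq\Pi/(8s)$, and $\operatorname{tr}(\mathbf D_0^\top G^{-1}\mathbf D_0)\ge k/32$. Therefore
$$\|G^{-1}\mathbf D\|_F^2\ge\|G^{-1}\mathbf D_0\|_F^2\ge\frac{(k/32)^2}{\|\mathbf D_0\|_F^2}\ge\frac\gamma{1024}.$$

**Conclusion.** By (15), $\mathbb E[\mathcal E\mid\mathbf X]\ge c\sqrt\gamma$ with probability tending to one. Given $\mathbf X$, the risk is a Gaussian quadratic form with eigenvalues $\alpha_l\ge0$. Thus
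$$\mathbb E[e^{-\mathcal E}\mid\mathbf X]=\prod_l(1+2\alpha_l)^{-1/2}\le\big(1+2\,\mathbb E[\mathcal E\mid\mathbf X]\big)^{-1/2}.$$
Hence $\mathbb Ee^{-\mathcal E}\to0$, that is, $\mathcal E\to\infty$ in probability. $\square$
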